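# Credit Attribution Has No Combinatorial Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule with counterfactual credit attribution may rely freely on a few training examples, which it names, and must be almost unaffected by each of the others. With no credits this is private learning, which is characterized by the Littlestone dimension. Learnability with some finite number of credits is characterized by the VC dimension. We ask which dimension governs a fixed budget of $k$ credits.

We prove that for every $k\ge2$ there is none, even for countable classes of total binary concepts. Here a dimension is any parameter of finite character, that is, one defined by first-order sentences about points and concepts. Moreover, no such parameter approximates, up to any function, the number of credits that a class needs or the rate at which it needs public data. The proof constructs classes whose small restrictions are all learnable with two credits, while the whole class needs more than $k$.

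## 1 Introduction

Crediting a work has a cost. Its owner may have to be found, asked for permission, or paid. It is therefore natural to ask how many training examples a learning task forces one to credit, and which feature of the task is responsible.

Livni, Moran, Nissim and Pabbaraju [13] gave two definitions that make this question precise. In *counterfactual credit attribution* (CCA), the learner names some examples, and deleting any unnamed example would hardly have changed its output. In *sample DP-compression*, the named examples must themselves be selected privately. The second model contains private learning with public data [1]. They showed that logarithmically many credits suffice for every VC class, and that sample DP-compression with error $\alpha$ has size either $0$ or $\Omega(1/\alpha)$. Cohen and Zhang [11] later studied CCA for autoregressive models.

When nothing is credited, the theory is governed by one local obstruction. A class is privately learnable exactly when it does not contain arbitrarily long thresholds, or equivalently when its Littlestone dimension is finite [2, 9]. One would expect a similar theorem for each budget $k$, perhaps with products of $k+1$ threshold classes as the obstruction. We show that no theorem of this form holds for $k\ge2$, whatever obstruction is proposed.

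Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [5] formalized dimensions of finite character and ruled them out for a general learning problem, using set-theoretic independence. Related impossibility results are known for distribution learning [12] and bandit learning [8]. Within privacy, the Littlestone characterization fails for partial and multiclass concepts [15], and the private sample complexity can be at least linear in the Littlestone dimension already at VC dimension two [20]. Our result concerns total binary classes of finite VC dimension, and the obstruction occurs in finite classes. The construction is closest in spirit to the locally tree-like complexes that separate the Natarajan dimension from multiclass learnability [7]. Its main tool is an adaptation of Otto's acyclic groups [17, 18].

## 2 Definitions and Examples

All domains are countable, and we identify a concept with the set of points it labels $1$. The risk of $h$ under a distribution $D$ on labeled examples is $R_D(h)=\Pr_{(x,b)\sim D}[h(x)\ne b]$. A rule *learns* $\mathcal H$ with error $\alpha$ and failure probability $\beta$ if, for every $D$ realizable by $\mathcal H$, its output on $S\sim D^n$ has risk at most $\alpha$ with probability at least $1-\beta$. The output need not belong to $\mathcal H$. We write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

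**Definition 1 (CCA [13]).** Let $\mathcal A$ map a sample $S$ to a hypothesis $h$ and a set $I$ of credited positions. It is *$(\varepsilon,\delta)$-CCA* if, for every $S$ and $i$ with $\Pr[i\in I]<1$,
$$\big(\mathcal A(S)\mid i\notin I\big)\approx_{\varepsilon,\delta}\mathcal A(S_{-i}).$$
Here $S_{-i}$ is $S$ without its $i$-th record. We credit records rather than values: equal examples at two positions are two records, and records keep their identities after a deletion.

**Definition 2 (Sample DP-compression [13]).** An *$(\varepsilon,\delta)$ sample DP-compression scheme of size $p$* selects $p$ positions by an $(\varepsilon,\delta)$-differentially private (DP) mechanism. It then computes $h$ by a mechanism that is $(\varepsilon,\delta)$-DP in the unselected examples. We again write $I$ for the set of selected positions. If $I=[p]$ always, the scheme is a *semi-private learner* with $p$ public examples.

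**Definition 3 (Credit number and public rate).** Call a guarantee *achievable* if, for some negligible function $\delta$, it is met with privacy parameters $(1,\delta(n))$ for all large sample sizes $n$.

- $\mathcal H$ is *learnable with $k$ credits* if every error and failure probability is achievable by CCA rules with $|I|\le k$. The least such $k$ is the *credit number* of $\mathcal H$.
- Let $p(\alpha)$ be the least size of sample DP-compression with which error $\alpha$ and failure probability $1/10$ are achievable. The *public rate* of $\mathcal H$ is $\limsup_{\alpha\to0}\alpha\,p(\alpha)$.

**Example 1 (No credits).** Credit number $0$ is private learnability, and so is equivalent to finite Littlestone dimension [2, 9].

**Example 2 (Finitely many credits).** Suppose hypotheses are described by *candidates*, each consisting of at most $k$ positions and some side information. Fix a prior on the side information. The exponential mechanism [14] draws a candidate with probability proportional to its prior weight times $\exp(-\frac\varepsilon2\cdot\text{number of mistakes})$. We credit the positions of that candidate.

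The candidates that avoid position $i$ are exactly the candidates for $S_{-i}$, and the deletion multiplies each weight by a factor in $[1,e^{\varepsilon/2}]$. Hence the rule is $(\varepsilon,0)$-CCA. If the candidates come from a sample compression scheme, the usual compression bound shows that the rule learns. Every VC class has a scheme of bounded size [16, 10], so the credit number is finite exactly when the VC dimension is.

**Definition 4 (Finite character, following [5]).** A *dimension of finite character* assigns a value $\dim(\mathcal H)\in\mathbb N\cup\{\infty\}$ to each class so that, for every $d$, the statement $\dim(\mathcal H)\ge d$ is equivalent to a first-order sentence. The sentence may quantify over points and concepts, and may use equality and the predicate $h(x)=1$.

The sentences may depend arbitrarily on $d$. Examples include the VC, dual VC, Littlestone, threshold and eluder dimensions, and the star number. Another example is the largest $d$ for which $\mathcal H$ contains a product of $k+1$ threshold classes of length $d$.

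## 3 Main Theorems

> **Guiding Question.** Which dimensions interpolate between Examples 1 and 2? Which dimension determines the constant in the $\Omega(1/\alpha)$ bound for sample DP-compression?

> **Theorem 1 (No dimension for $k$ credits).** Let $k\ge2$. If a dimension of finite character is finite on all countable classes that are learnable with two credits, then it is finite on some countable class that is not learnable with $k$ credits. In particular, no such dimension characterizes learnability with $k$ credits.

The case $k=1$ remains open. Our second theorem rules out even a very loose quantitative characterization.

> **Theorem 2 (No approximate dimension).** Let $\chi$ be the credit number, the public rate, or the public rate defined using only semi-private learners. There is no dimension of finite character and nondecreasing $f:[0,\infty)\to[0,\infty)$ such that, with $f(\infty)=\infty$,
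> $$\dim(\mathcal H)\le f(\chi(\mathcal H))\quad\text{and}\quad\chi(\mathcal H)\le f(\dim(\mathcal H))$$
> for all countable classes $\mathcal H$.

Both theorems follow from a single separation. Its upper bounds have $\delta=0$, while its lower bounds allow $\delta$ of order $1/n$ and any sample size.

> **Theorem 3 (Hard classes converge to an easy class).** There is an absolute constant $c_0>0$ with the following property. For every $k$ there are countable classes $\mathcal E,\mathcal H_1,\mathcal H_2,\dots$, all of VC dimension less than $100(k+2)$, such that:
>
> 1. Every first-order sentence true of $\mathcal E$ is true of all but finitely many $\mathcal H_i$.
> 2. For all $\alpha,\beta,\varepsilon\in(0,1]$, the class $\mathcal E$ is learned by an $(\varepsilon,0)$-CCA rule with two credits, and by an $(\varepsilon,0)$ semi-private learner with $\lceil100\ln(6/\beta)/\alpha\rceil$ public examples.
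> 3. For all $i$ and $n$, every $(1,c_0/n)$-CCA rule with $n$ examples and $k$ credits has expected risk at least $0.45$ on some distribution realizable by $\mathcal H_i$.
> 4. For all $i$ and $n$, every $(1,c_0/n)$ sample DP-compression scheme that learns $\mathcal H_i$ from $n$ examples, with error $\alpha\le1/20$ and failure probability $1/10$, has size at least $k/(60\alpha)$.

*Proof of Theorems 1 and 2.* By item 1, if $\dim(\mathcal E)\le d$, then $\dim(\mathcal H_i)\le d$ for large $i$. Together with items 2 and 3, this gives Theorem 1.

For Theorem 2, item 2 gives $\chi(\mathcal E)\le C$ for a constant $C$ independent of $k$. Items 3 and 4 give $\chi(\mathcal H_i)\ge k/60$. Hence $k/60\le f(f(C))$ for all $k$, which is impossible. ∎

**Proof overview.** We build a finite family of labeled data sets, called configurations. For any $k$ examples of a configuration, there are moves that preserve them together with many others. A learner that credits only those $k$ examples behaves almost identically before and after such a move. The moves generate an expander, so the learner also behaves almost identically on distant configurations. We arrange for distant configurations to disagree on a label.

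The difficulty is to extend the configurations to total concepts without leaving a local trace of this obstruction. We make the family locally tree-like and let each concept be a suitable ball around a configuration. In a rooted tree, two examples essentially determine such a ball.

## 4 Technical Background and Proofs

Fix $k$ and put $m=k+2$. Let $L\ge m$, and call the elements of $[L]$ *levels*. A *gadget* is a tuple $g=(R,j,A_1,A_2,A_3)$ in which $R,\{j\},A_1,A_2,A_3$ are pairwise disjoint sets of levels and $|R|\le k$.

The next proposition, proved in Appendix B, supplies the configurations. Each level partitions them into *blocks*, and blocks of different levels are regarded as distinct. Two configurations *agree at level $j$* if they lie in the same block of that level.

**Proposition 4.** There is an absolute constant $\lambda\ge1$ such that the following exist for all $k,L,N$: a finite set $G$ of configurations, a partition of $G$ into blocks for each level $j$, bits $\sigma_j(u)$ for $u\in G$, and four permutations $u\mapsto ue_{g,a}$ of $G$, $a\in\{0,1,2,3\}$, for each gadget $g=(R,j,A_1,A_2,A_3)$. They satisfy:

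- **(A) Moves.** For $a=1,2,3$, the configurations $u$ and $ue_{g,a}$ agree and have equal bits at all levels in $R\cup A_a$. The configurations $u$ and $ue_{g,0}$ agree at level $j$ and have opposite bits there.
- **(B) Expansion.** For every $F:G\to\ell_1$ and uniform $u\in G$,
$$\mathbb E_u\|F(u)-F(ue_{g,0})\|_1\le\lambda\sum_{a=1}^3\mathbb E_u\|F(u)-F(ue_{g,a})\|_1.$$
- **(C) Coherence.** Two configurations that agree at $m$ or more levels have equal bits wherever they agree.
- **(D) Local trees.** For any $N$ or fewer blocks, there is a tree with vertex set $G$ in which each of these blocks is connected.

**The class $\mathcal H_{L,s}$.** Let $P=\binom Lm$ and $\theta_j=3Pj$. Given $s\ge1$, apply Proposition 4 with $N=s+s2^sm\theta_L$.

The domain consists of all pairs $(y,\sigma)$ of a block and a bit. If $y$ is the level-$j$ block containing $u$, write
$$x_j^1(u)=(y,\sigma_j(u)),\qquad x_j^0(u)=(y,1-\sigma_j(u)).$$
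Let $D_u$ be uniform on the $2L$ labeled examples $(x_j^b(u),b)$.

Fix a map $\Lambda$ of period $P$ from $\mathbb Z$ onto the $m$-element sets of levels. A *timed walk* from $(u_0,t_0)$ is a sequence $(u_0,t_0),\dots,(u_r,t_r)$, with $r\ge0$ and integer times $t_0\ge\dots\ge t_r$, in which $u_{i-1}$ and $u_i$ agree at all levels in $\Lambda(t_i)$. The walk *collects* $x_j^1(u_r)$ whenever $t_r\ge\theta_j$.

Let $c_u$ be the set of points collected by timed walks from $(u,\theta_L)$, and let $\mathcal H_{L,s}=\{c_u:u\in G\}$.

### 4.1 Upper Bound: Two credits suffice on small restrictions

**Definition 5.** A class on $X$ is *$m$-simple* if there are decoders $\rho_1,\rho_2:X^2\to2^X$ with the following property. Let $c$ be a concept, and let $\nu$ be a finitely supported measure on $c$ with total mass above $10$ and atoms of mass at most $1/m$. Then there are $b\in\{1,2\}$ and sets $Y_1,Y_2\subseteq c$, each of mass at least $1$, such that
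$$\rho_b(x_1,x_2)\subseteq c\quad\text{and}\quad\nu\big(c\setminus\rho_b(x_1,x_2)\big)\le10\qquad\text{for all }(x_1,x_2)\in Y_1\times Y_2.$$

**Lemma 5.** An $m$-simple class has VC dimension less than $100m$. It has both learners of Theorem 3(2), for all $n$ above a bound $\tilde O(m/(\varepsilon\alpha^2))$.

The proof uses Example 2 and appears in Appendix A. We now show that timed walks on a tree give a simple class.

**Lemma 6.** Let $W$ be a set of points, and let $T$ be a tree on $G$ in which the block of every point of $W$ is connected. Let $B(o,t)$ be the set of points of $W$ collected by timed walks from $(o,t)$ along edges of $T$. Then no point $x_j^0(o)$ lies in $B(o,t)$, and the class of all sets $B(o,t)$ is $m$-simple.

*Proof.* Let $\phi_{o,t}(v)$ be the largest final time of such a walk ending at $v$, or $-\infty$ if there is none. We use two facts.

1. If $\phi_{o,t}(w)\ge t'$, then $B(w,t')\subseteq B(o,t)$. This follows by concatenating walks.
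2. If $u$ and $v$ lie in $m$ common blocks of points of $W$, then $\phi_{o,t}(v)\ge\phi_{o,t}(u)-P$. Indeed, the path from $u$ to $v$ lies in all these blocks. It can be crossed at any single time at which $\Lambda$ is their set of levels.

Root $T$ arbitrarily, and let $\operatorname{top}(x)$ be the vertex of the block of $x$ nearest to the root. Write $\theta(x)=\theta_j$ if that block has level $j$. Define
$$\rho_1(x_1,x_2)=B\big(\operatorname{top}(x_2),\,\theta(x_1)+P\big),\qquad \rho_2(x_1,x_2)=\bigcap_{B(o,t)\ni x_1,x_2}B(o,t).$$

Fix $c=B(o,t)$ and write $\phi=\phi_{o,t}$. Let $T_c$ be the subtree on which $\phi$ is finite. The endpoints of each edge of $T_c$ agree at $m$ levels. By (C), for each block $y$ of a point of $W$, the bit at the level of $y$ is constant on the connected set $y\cap T_c$. This proves the first assertion.

For $w\in T_c$ and $x\in c$, let $\psi_x(w)$ be the least $t'$ with $x\in B(w,t')$. It is finite because $\Lambda$ is periodic. By the constancy of the bits, it equals $\theta(x)$ if the block of $x$ contains $w$.

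Let $\nu$ be as in Definition 5. Let $\psi(w)$ be the largest integer for which
$$C(w)=\{x\in c:\psi_x(w)\ge\psi(w)\}$$
has mass at least $5$, and put $B_w=B(w,\psi(w))$. By maximality,
$$\nu(c\setminus B_w)<5.\tag{1}$$
Let $Q(w)$ consist of the points of $C(w)$ whose blocks contain $w$. These points have distinct levels.

*Case 1: $\nu(Q(w))\ge2$ for some $w\in T_c$.* Obtain $Y_1$ from $Q(w)$ by removing the $m$ points of highest level. Obtain $Y_2$ from $Q(w)$ by removing $m$ points whose tops are nearest to the root. Both sets have mass at least $1$. Take $x_1\in Y_1$ and $x_2\in Y_2$, and put $\theta=\theta(x_1)$ and $w^*=\operatorname{top}(x_2)$. Note that $\theta\ge\psi(w)$.

Each of the $m$ highest points is collected at time at least $\theta+3P$. The collecting walk passes through the vertex of its block nearest to $o$, which lies on the path from $o$ to $w$. Among these $m$ vertices, the one nearest to $w$ belongs to all $m$ blocks. Fact 2 gives $\phi(w)\ge\theta+2P$.

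The blocks of the $m$ points removed to form $Y_2$ contain both $w$ and $w^*$. So Fact 2 also gives $\phi(w^*)\ge\theta+P$ and $\phi_{w^*,\theta+P}(w)\ge\theta$. By Fact 1,
$$B_w\subseteq\rho_1(x_1,x_2)\subseteq c,$$
and (1) finishes this case.

*Case 2: $\nu(Q(w))<2$ for all $w\in T_c$.* Call the components of $T-w$ the *branches at $w$*. The points of $C(w)\setminus Q(w)$ have total mass above $3$. The block of each lies in a single branch, and that branch meets $T_c$.

Suppose $B(o',t')$ contains such a point $x$, and $o'$ is outside the branch of $x$. The walk collecting $x$ passes through $w$, at a time that is at least $\psi_x(w)\ge\psi(w)$. Hence
$$B_w\subseteq B(o',t').\tag{2}$$

Suppose first that, at some $w$, every branch carries less than one unit of the mass of $C(w)\setminus Q(w)$. Group the branches into two families that each carry mass at least $1$, and let $Y_1,Y_2$ be the corresponding points. Any $o'$ lies outside the branch of $x_1\in Y_1$ or outside that of $x_2\in Y_2$. By (2), $B_w\subseteq\rho_2(x_1,x_2)\subseteq c$, and (1) applies.

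Otherwise, let each $w\in T_c$ point to a neighbor in $T_c$ whose branch carries mass at least $1$. Since $T_c$ is a finite tree, two neighbors $w,w'$ point to each other. Let $Y_1$ be the part of $C(w)\setminus Q(w)$ in the branch of $w'$, and define $Y_2$ symmetrically. By (2), every $B(o',t')$ containing $x_1\in Y_1$ and $x_2\in Y_2$ contains $B_w$ or $B_{w'}$. Thus
$$B_w\cap B_{w'}\subseteq\rho_2(x_1,x_2)\subseteq c,$$
and by (1) the missing mass is less than $10$. ∎

**Lemma 7.** Every restriction of $\mathcal H_{L,s}$ to at most $s$ points is $m$-simple. Moreover, $c_u$ realizes $D_u$ for every $u$.

*Proof.* Consecutive steps with the same time can be merged. So every point of $c_u$ is collected by a walk with at most $\theta_L$ steps, each of which uses $m$ blocks.

Let $|W|\le s$. Choose one configuration $u$ for each of the at most $2^s$ sets $c_u\cap W$, and one such walk for each point of that set. These walks and the points of $W$ involve at most $N$ blocks. Let $T$ be the tree that (D) provides for them.

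Each step of a chosen walk can be replaced by the path in $T$ between its endpoints, crossed at the same time. Conversely, every timed walk in $T$ is a timed walk. Hence $c_u\cap W=B(u,\theta_L)$ for the chosen configurations, and Lemma 6 gives the first claim.

The walk with no steps collects every $x_j^1(u)$. Applying the preceding argument to $W=\{x_j^0(u)\}$, with $u$ among the chosen configurations, shows that $x_j^0(u)\notin c_u$. ∎

### 4.2 Lower Bound: The whole class needs more than $k$ credits

Add a dummy point $*$ that every concept labels $0$, and fix $q\in(0,1]$. Let $\xi_1,\dots,\xi_n$ be independent *seeds*. Each equals $*$ with probability $1-q$ and is otherwise uniform in $[L]\times\{0,1\}$. Form $S_u(\xi)$ by replacing $*$ with $(*,0)$ and $(j,b)$ with $(x_j^b(u),b)$. This is an i.i.d. sample from a realizable distribution that gives weight $q$ to $D_u$.

Put $c_0=1/(8000\lambda)$. Throughout this section, $\mathcal A$ is a $(1,c_0/n)$-CCA rule or a $(1,c_0/n)$ sample DP-compression scheme. We restrict its hypothesis to the finite domain of $\mathcal H_{L,s}$.

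Let $f_u(\xi;I,h)$ be the probability that $\mathcal A(S_u(\xi))=(h,I)$. A *disclosure* is a pair $\omega=(I,\zeta)$, where $\zeta$ is a possible value of $\xi_I$. Define a vector indexed by hypotheses:
$$\mu_u^\omega(h)=\Pr[\xi_I=\zeta]\cdot\mathbb E\big[f_u(\xi;I,h)\mid\xi_I=\zeta\big].$$
This is the joint probability of the disclosure and the hypothesis, so $\sum_\omega\|\mu_u^\omega\|_1=1$.

A *batch* for $\omega$ consists of $\ell$ independent copies of $\xi$ conditioned on $\xi_I=\zeta$. Replacing the conditional expectation above by the average over a batch gives an estimate $\hat\mu_u^\omega$.

**Lemma 8.** For every $n$ there is a batch size $\ell$, depending only on $n$, such that for every $u$,
$$\sum_\omega\mathbb E\|\hat\mu_u^\omega-\mu_u^\omega\|_1\le\frac1{100\lambda}.$$

The proof, in Appendix A, is a conditional form of the max-information bound for private algorithms [19].

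**Lemma 9.** For every $n$ there is an $L$ such that, for all $s$, $q$ and $\mathcal A$, some configuration $u$ satisfies
$$2\,\mathbb E\,R_{D_u}(h)+\Pr[I\text{ contains more than }k\text{ non-dummy positions}]\ge0.9,$$
where $(h,I)=\mathcal A(S_u(\xi))$.

*Proof.* Take $L=25(3n\ell+k+1)^2$. Fix a disclosure $\omega$ with at most $k$ non-dummy seeds, and let $R$ be the set of their levels. We omit $\omega$ from the notation.

Draw three independent batches and a uniform level $j$. Let $A_a$ be the set of levels occurring in batch $a$ outside the positions $I$. Let $\eta_a(u)=\|\hat\mu_u-\mu_u\|_1$ be the error of the estimate from that batch. By a union bound over collisions, $g=(R,j,A_1,A_2,A_3)$ is a gadget with probability at least $0.96$. Suppose it is.

By (A), $S_u(\xi)=S_{ue_{g,a}}(\xi)$ for every $u$ and every $\xi$ in batch $a$. That batch therefore gives the same estimate at $u$ and at $ue_{g,a}$, so
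$$\|\mu_u-\mu_{ue_{g,a}}\|_1\le\eta_a(u)+\eta_a(ue_{g,a}).$$
Write $u'=ue_{g,0}$. By (B),
$$\mathbb E_u\|\mu_u-\mu_{u'}\|_1\le2\lambda\sum_{a=1}^3\mathbb E_u\,\eta_a(u).\tag{3}$$

Let $r_{u,j}(h)$ be the fraction of the two level-$j$ examples of $D_u$ that $h$ misclassifies. By (A), $D_u$ and $D_{u'}$ have the same two points at level $j$, with opposite labels. Hence $r_{u,j}+r_{u',j}=1$, and
$$\|\mu_u\|_1\le\langle\mu_u,r_{u,j}\rangle+\langle\mu_{u'},r_{u',j}\rangle+\|\mu_u-\mu_{u'}\|_1.$$
Averaging over $u$ and using (3) gives
$$\mathbb E_u\|\mu_u\|_1\le2\,\mathbb E_u\langle\mu_u,r_{u,j}\rangle+2\lambda\sum_{a=1}^3\mathbb E_u\,\eta_a(u).$$

The right side is defined and nonnegative even when $g$ is not a gadget. Take expectations over the batches and $j$, noting that $\mathbb E_j\,r_{u,j}=R_{D_u}$. Then sum over all disclosures with at most $k$ non-dummy seeds. By Lemma 8, for uniform $u$,
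$$0.96\,\Pr[I\text{ contains at most }k\text{ non-dummy positions}]\le2\,\mathbb E\,R_{D_u}(h)+0.06.$$
So the claimed inequality holds on average over $u$, and hence for some $u$. ∎

### 4.3 Passing to the limit

*Proof of Theorem 3.* For $s\ge100m$, let $\mathcal H^{(s)}$ be the union over $L\ge m$ of the classes $\mathcal H_{L,s}$. Place them on disjoint domains, add the point $*$, and extend each concept by zeros. Every restriction of $\mathcal H^{(s)}$ to at most $s$ points is $m$-simple, by using the decoders of Lemma 7 within each part. By Lemma 5, $\mathcal H^{(s)}$ shatters no $100m$ points.

*Item 3.* Apply Lemma 9 with $q=1$. The probability term is zero, so the expected risk is at least $0.45$.

*Item 4.* We use the padding argument of [1, 13]. Consider a scheme of size $p$, and take $q=10\alpha$. With probability at least $9/10$ its output satisfies $R_{D_u}(h)\le\alpha/q=1/10$. Thus $\mathbb E\,R_{D_u}(h)\le1/5$ for every $u$. By Lemma 9, for some $u$ the scheme selects more than $k$ non-dummy positions with probability at least $1/2$.

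On the other hand, privacy of the selection gives $\Pr[i\in I\mid\xi_i\ne*]\le e\Pr[i\in I]+c_0/n$. Summing over $i$, the expected number of non-dummy selections is at most $q(3p+1)$. Hence $10\alpha(3p+1)\ge(k+1)/2$. For $\alpha\le1/20$, this gives $p\ge k/(60\alpha)$.

*Items 1 and 2.* There are countably many first-order sentences. By diagonalization, the classes $\mathcal H^{(s)}$ have a subsequence $\mathcal H_1,\mathcal H_2,\dots$ along which the truth value of every sentence is eventually constant. By compactness and the Löwenheim–Skolem theorem, the eventually true sentences have a countable model. One of these sentences says that distinct concepts differ on some point, so the model is a concept class $\mathcal E$. It satisfies item 1.

Having a given finite class as a restriction is expressed by a first-order sentence. So each finite restriction of $\mathcal E$ is isomorphic to a restriction of $\mathcal H^{(s)}$ for arbitrarily large $s$, and is therefore $m$-simple.

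Valid decoders remain valid when restricted to a smaller domain. By König's lemma, there are decoders on the domain of $\mathcal E$ that are valid on every finite restriction. Given $c$ and $\nu$, there are only finitely many choices of $b$ and of $Y_1,Y_2$ within the support of $\nu$. One choice therefore works on an increasing sequence of finite sets that exhausts the domain, and hence on the whole domain. Thus $\mathcal E$ is $m$-simple, and Lemma 5 completes the proof. ∎

## 5 Conclusion

A dimension of finite character tells us whether a class needs any credits, and another tells us whether finitely many suffice. None tells us how many are needed, even approximately. The same limitation applies to the constant in front of $1/\alpha$ for public data. Any characterization of these quantities must go beyond first-order conditions, for example by quantifying over distributions on the class.

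The remaining budget is $k=1$. Our decoders use two examples, and we do not know whether learnability with a single credit has a dimension. A natural candidate is the largest $d$ for which the class contains a product of two threshold classes of length $d$.

## A Supplementary Proofs

*Proof of Lemma 5.* Suppose $d=100m$ points are shattered. Apply Definition 5 with mass $1/m$ on each of these points that lies in the concept. Then every subset of the $d$ points is obtained by adding at most $10m$ points to the empty set or to one of $2d^2$ decoded sets. This gives $2^d\le(2d^2+1)(10e)^{10m}$, which is false.

For the learners, put $a=\alpha/100$ and $p=\lceil\ln(6/\beta)/a\rceil$, and assume $n\ge p/a$. Use the exponential mechanism of Example 2 with the candidate hypotheses
$$U\qquad\text{and}\qquad\rho_b(x_i,x_j)\cup U.$$
Under the prior, $U$ contains each domain point independently with probability $a$. This is the standard device for learning point functions privately [4]. For the CCA rule, $i$ and $j$ range over all positions. For the semi-private learner they range over $[p]$, and privacy in the other examples is that of the exponential mechanism.

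It suffices to prove accuracy for finitely supported $D$. Indeed, conditioning $D$ on a finite set of mass $1-\gamma$ changes every risk by at most $\gamma$ and the law of the sample by at most $n\gamma$, and we can let $\gamma\to0$.

Let $c$ be the target, and let $A$ be the set of its points of probability above $a/m$. Then $|A|\le m/a$. Let $\nu$ be $D/a$ restricted to $c\setminus A$. If its total mass is at most $10$, put $h_0=\emptyset$. Otherwise, except with probability $2e^{-ap}$, the first $p$ examples meet both $Y_1$ and $Y_2$, and we let $h_0$ be the decoding of the first such pair. In both cases $h_0\subseteq c$, and $c\setminus(h_0\cup A)$ has probability at most $10a$. By a Chernoff bound, except with probability $e^{-3an}$, this set contains at most $p+20an\le21an$ sample points.

The prior probability that $U\supseteq A$ is at least $a^{m/a}$. Conditioned on this event, $h_0\cup U$ makes at most $22an$ mistakes in expectation. By Jensen's inequality, the total weight of all candidates is at least $a^{m/a}e^{-0.11\varepsilon\alpha n}$.

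A fixed candidate is independent of all but two examples, and $1-e^{-\varepsilon/2}\ge\varepsilon/3$. So the expected total weight of candidates with risk above $\alpha$ is at most $3n^2e^{-\varepsilon\alpha(n-2)/3}$. The failure probability is therefore at most
$$2e^{-ap}+e^{-3an}+6n^2a^{-m/a}e^{-\varepsilon\alpha n/5}.$$
The first term is at most $\beta/3$. So is each of the others once $n$ exceeds $\tilde O(m/(\varepsilon\alpha^2))$. ∎

*Proof of Lemma 8.* Fix $u$ and write $f=f_u$. Let $\mathbb E_i$ denote averaging over $\xi_i$. Put $\delta=c_0/n$, $\Delta=8\delta=1/(1000\lambda n)$ and $K=2e^2/\Delta$. We first show that, for every $i$,
$$\mathbb E_\xi\sum_{I\not\ni i}\sum_h\big(f-K\,\mathbb E_if\big)_+\le\Delta.\tag{4}$$
Fix all seeds other than $\xi_i$.

Suppose $\mathcal A$ is CCA. For $\xi_i=z$, let $p_z=\Pr[i\notin I]$, and let $P_z$ be the output law conditioned on $i\notin I$. Put $\bar p=\mathbb E_zp_z$. If $\bar p<\Delta/2$, the contribution to (4) is less than $\Delta/2$.

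Otherwise let $\bar P=\mathbb E_z[p_zP_z]/\bar p$. Every $P_z$ with $p_z>0$ is $(1,\delta)$-close to $\mathcal A(S_{-i})$, and so is their mixture $\bar P$. Hence, for every event $E$,
$$p_zP_z(E)\le e^2\bar P(E)+(1+e)\delta\le K\bar p\,\bar P(E)+\Delta.$$
On outputs with $i\notin I$ we have $f=p_zP_z$ and $\mathbb E_if=\bar p\bar P$. This proves (4) for CCA rules.

Suppose instead that $\mathcal A$ is a sample DP-compression scheme. Let $S,S'$ differ only at position $i$, and let $E$ be an event on which $i\notin I$. For a selection $\tau$, let $a_\tau$ and $a'_\tau$ be the probabilities of $E$ given $\tau$ on the two inputs. Then $a_\tau\le\min(1,ea'_\tau)+\delta$. Privacy of the selection now gives
$$\Pr_S[E]\le e^2\Pr_{S'}[E]+2\delta.$$
Averaging over the $i$-th seed of $S'$ proves (4).

Now fix $(I,h)$, and list the positions outside $I$ as $i_1,\dots,i_r$. Put $f_0=f$, $f_t=\mathbb E_{i_t}f_{t-1}$ and $\bar f=f_r$. The event $E_t=\{f_{t-1}>2Kf_t\}$ does not depend on the seeds at $i_1,\dots,i_{t-1}$. Therefore
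$$\mathbb E[f1_{E_t}]=\mathbb E[f_{t-1}1_{E_t}]\le2\,\mathbb E(f_{t-1}-Kf_t)_+\le2\,\mathbb E(f-K\mathbb E_{i_t}f)_+,$$
where the last step is Jensen's inequality. Outside all the events $E_t$ we have $f\le K'\bar f$, with $K'=(2K)^n$. Summing and using (4),
$$\sum_{I,h}\mathbb E(f-K'\bar f)_+\le2n\Delta.$$

Write $f=\min(f,K'\bar f)+(f-K'\bar f)_+$. The second part contributes at most $4n\Delta$ to the total expected estimation error. Given $\xi_I$, the first part has variance at most $K'\bar f^2$. Its batch average therefore has expected error at most $\bar f\sqrt{K'/\ell}$. Since $\sum_{I,h}\mathbb E\bar f=1$, the total error is at most
$$\frac4{1000\lambda}+\sqrt{K'/\ell}.$$
This is at most $1/(100\lambda)$ for a large enough $\ell$ depending only on $n$. ∎

## B Locally tree-like configurations built from expanders

We prove Proposition 4. Coset cycles and the induction using chains are due to Otto [17, 18]. We modify his construction so that prescribed finite expanders survive as subgroups.

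### B.1 The expander

We use the following theorem of Bourgain and Gamburd [6]. If a finite set generates a subgroup of $\mathrm{SL}_2(\mathbb Z)$ that is not virtually solvable, then the corresponding Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$, over all large primes $p$, have edge expansion bounded away from zero.

For $a=0,1,2,3$, let $e_a\in\mathrm{PSL}_2(\mathbb Z)$ be the involution $z\mapsto3a-1/(z-3a)$. Call a word in these letters *reduced* if consecutive letters differ. The map $e_a$ sends the exterior of the disc $|z-3a|\le1$ into that disc, and the four discs are disjoint. Hence no nonempty reduced word is the identity. In particular, $\langle e_1,e_2,e_3\rangle$ is not virtually solvable.

Assume $N\ge3$. Let $\Gamma=\mathrm{PSL}_2(\mathbb F_p)$, with $p$ so large that the theorem applies and no nonempty reduced word of length at most $N+1$ is trivial in $\Gamma$. Expansion passes to quotients. So for an absolute constant $\lambda\ge1$ and every $F:\Gamma\to\ell_1$,
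$$\mathbb E_\gamma\|F(\gamma)-F(\gamma e_0)\|_1\le\lambda\sum_{a=1}^3\mathbb E_\gamma\|F(\gamma)-F(\gamma e_a)\|_1.\tag{5}$$
For indicator functions this follows from edge expansion. The general case follows by integrating over superlevel sets and summing over coordinates.

### B.2 The group

For each gadget $g=(R,j,A_1,A_2,A_3)$, take a copy $\Gamma_g$ of $\Gamma$ with generators $e_{g,a}$. Put $A_0=\{j\}$, and say that $e_{g,a}$ *keeps* the levels in $R\cup A_a$. Let $\mathbb G$ be the free product of the groups $\Gamma_g$. For a set $\mathcal S$ of gadgets, let $\pi_{\mathcal S}:\mathbb G\to\Gamma$ be the identity on the factors in $\mathcal S$ and trivial on the others.

In this appendix, $I$ and $J$ denote nonempty sets of levels. Let $E_I$ be the set of generators that keep all levels in $I$. Then $E_I\cap E_J=E_{I\cup J}$. Moreover, $E_I$ contains all four, exactly one, or none of the generators of each gadget. In any quotient $G$ of $\mathbb G$, let $G_I$ be the subgroup generated by $E_I$.

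A *coset cycle* of length $r\ge2$ consists of elements $u_i\in G$ and sets $I_i$, indexed modulo $r$, with
$$u_{i+1}\in u_iG_{I_i}\qquad\text{and}\qquad u_iG_{I_{i-1}\cup I_i}\cap u_{i+1}G_{I_i\cup I_{i+1}}=\emptyset.$$
If no cycle of length two uses the sets $I$ and $J$, then
$$G_I\cap G_J=G_{I\cup J}.\tag{6}$$

**Lemma 10.** There is a finite quotient $G$ of $\mathbb G$, through which every $\pi_{\mathcal S}$ factors, that has no coset cycle of length at most $N$.

*Proof.* We construct finite quotients $G^L,G^{L-1},\dots,G^0$, each mapping onto the preceding one, such that:

- **(a)** For $|J|\ge t$, the map $G^t_J\to G^{|J|}_J$ is an isomorphism. Denote this group by $K_J$.
- **(b)** $G^t$ has no coset cycle of length at most $N$ all of whose sets have size above $t$.

Then $G=G^0$ proves the lemma.

Let $G^L$ be the image of $\mathbb G$ under the product of all the maps $\pi_{\mathcal S}$. Conditions (a) and (b) are trivial for $t=L$. The maps $\pi_{\{g\}}$ show that, in all our quotients, each $\Gamma_g$ embeds, and a generator outside $E_I$ is not in the subgroup generated by $E_I$. Now suppose $G^{t+1}$ has been constructed.

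*Chains.* A *$t$-chain* is an edge-labeled graph $X$ assembled from pieces $X_1,\dots,X_r$, with $1\le r\le N$. The piece $X_i$ is a copy of the Cayley graph of $K_{I_i}$ with generators $E_{I_i}$, where $|I_i|>t$. Consecutive pieces are glued along one $E_{I_i\cup I_{i+1}}$-component of each, by an isomorphism preserving labels. The two glued components within any piece must be disjoint.

Each vertex of a chain lies in at most two pieces and has at most one edge of each label. Up to isomorphism, there are finitely many $t$-chains.

*Completing a chain.* Fix a gadget $g$, and consider a component of $X$ under the four labels of $g$. If it meets a piece that has all four labels, it is a Cayley graph of $\Gamma$.

Otherwise each of its vertices has at most one $g$-edge in each piece. An edge of $X_i$ or $X_{i+1}$ with both ends in their overlap has its label in $E_{I_i\cup I_{i+1}}$, and so belongs to both pieces. Hence, at a vertex with two distinct $g$-edges, the edges leave an overlap into different pieces. The piece index is therefore strictly monotone along the component. So the component is a path with at most $N$ edges, possibly a single vertex.

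By the choice of $\Gamma$, such a path embeds as an induced subgraph of the Cayley graph of $\Gamma$, uniquely up to translation. Using new vertices, extend every such path, for every $g$, to a full copy of that graph. Let $\Gamma_g$ fix the vertices added for other gadgets. This defines an action of $\mathbb G$ on a finite set $\hat X\supseteq X$.

Define $G^t$ to be the image of $\mathbb G$ in $G^{t+1}\times\prod_X\operatorname{Sym}(\hat X)$, where $X$ ranges over the $t$-chains.

*Proof of (a).* The case $|J|=t$ is trivial, so let $|J|>t$. We must show that the action of $\mathbb G_J$ on each $\hat X$ factors through $K_J$.

First consider an $E_J$-component $X'$ of $X$. In $G^{t+1}$, equation (6) holds for the sets $I_i\cup J$ and $I_i\cup I_{i\pm1}$. This is trivial if one of them equals $I_i$. Otherwise both have size above $t+1$, and it follows from (b) for $G^{t+1}$.

Thus an $E_{I_i\cup J}$-component of $X_i$ meets each overlap in at most one $E_{I_i\cup I_{i\pm1}\cup J}$-component. It therefore meets at most one $E_J$-component of each neighboring piece. Consequently, $X'$ is itself a chain, whose pieces are Cayley graphs of groups $K_{I_i\cup J}$. If one of these sets equals $J$, that piece is closed under $E_J$, and $X'$ is the Cayley graph of $K_J$. Otherwise $X'$ is a $|J|$-chain.

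The $\mathbb G_J$-orbit in $\hat X$ containing $X'$ is obtained from $X'$ as follows.

- For each gadget with four generators in $E_J$, add the completions of its paths in $X'$.
- For each gadget with one generator $e$ in $E_J$, add a pendant $e$-edge at every vertex of $X'$ that lacks an $e$-edge. Its other end is new, because the paths were embedded as induced subgraphs.

This description depends only on $X'$. If $X'$ is the Cayley graph of $K_J$, nothing is added and the action factors through $K_J$. If $X'$ is a $|J|$-chain, the same orbit occurs in its completion, on which $G^{|J|}$ acts by construction.

Finally, an orbit that misses $X$ is a fixed point or a single edge of some gadget $g$. The action on it factors through $\pi_{\{g\}}$. This proves (a).

*Proof of (b).* Suppose such a cycle exists in $G^t$. Take disjoint copies $X_i$ of the cosets $u_iG^t_{I_i}$, for $1\le i\le r$. For $i<r$, glue $X_i$ to $X_{i+1}$ along $u_{i+1}G^t_{I_i\cup I_{i+1}}$. By (a) and the disjointness condition of the cycle, this is a $t$-chain.

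Choose words $w_i$ over $E_{I_i}$ with $u_iw_i=u_{i+1}$. Their product $w_1\cdots w_r$ is trivial in $G^t$, so it fixes every vertex of $\hat X$. But it sends the copy of $u_1$ in $X_1$ into $X_r$. That copy lies in no piece other than $X_1$, since $u_1\notin u_2G^t_{I_1\cup I_2}$. This is a contradiction. ∎

### B.3 Proof of Proposition 4

Let $G$ be the group of Lemma 10. The blocks of level $j$ are the cosets $uG_{\{j\}}$, and the permutations are right multiplication by the generators. By (6), $u$ and $v$ agree at all levels in $I$ exactly when $u^{-1}v\in G_I$.

Choose $\sigma:\Gamma\to\{0,1\}$ with $\sigma(\gamma e_0)\ne\sigma(\gamma)$ for all $\gamma$. Let $\mathcal S_j$ be the set of gadgets whose second entry is $j$, and put
$$\sigma_j(u)=\sigma(\pi_{\mathcal S_j}(u)).$$

**(A)** A generator preserves the blocks at the levels it keeps. For $g\in\mathcal S_j$, the generators of $g$ change no bit other than $\sigma_j$. The generator $e_{g,0}$ keeps level $j$ and flips that bit.

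**(B)** Apply (5) on each coset $u\Gamma_g$ and average.

**(C)** Suppose $u$ and $v$ agree exactly at the levels in $I$, where $|I|\ge m$. Then $u^{-1}v$ is a word over $E_I$. No generator $e_{g,0}$ belongs to $E_I$, since it keeps at most $k+1<m$ levels. By (A), all generators in $E_I$ preserve the bits at the levels in $I$.

**(D)** We use the join tree theorem [3]. A family of nonempty subsets of a finite set can be made connected in a single tree on that set if its intersection graph is chordal and every pairwise intersecting subfamily has a common element. We check both conditions for any family of at most $N$ blocks.

Suppose blocks $y_1,\dots,y_r$, with $4\le r\le N$, form an induced cycle in the intersection graph. Choose $u_i\in y_{i-1}\cap y_i$, and let $I_i$ consist of the level of $y_i$. Since $y_{i-1}\cap y_{i+1}=\emptyset$, this is a coset cycle, contradicting Lemma 10.

Suppose next that $\{y_1,y_2,y_3\}\cup Z$ is a minimal pairwise intersecting family with no common element, where $Z$ consists of its remaining blocks. With indices modulo $3$, minimality gives a configuration $u_i$ that lies in $y_{i-1}$, in $y_i$, and in all blocks of $Z$. Let $I_i$ be the set of levels of $Z\cup\{y_i\}$. By (6), $u_{i+1}\in u_iG_{I_i}$. An element of $u_iG_{I_{i-1}\cup I_i}\cap u_{i+1}G_{I_i\cup I_{i+1}}$ would lie in every block of the family, so this intersection is empty. We have found a coset cycle of length three, again contradicting Lemma 10. ∎
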